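# Exact Privacy of the Chi-Square Mechanism and Minimax-Optimal Private Detection of Measurement Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid operator can let an outside analyst test for bad data by releasing a noisy state-estimation residual. Ravi, Scaglione, Peisert and Pradhan proposed chi-square noise for this purpose and bounded its privacy parameter $\delta$. We determine the smallest valid $\delta$ exactly, for every $\epsilon$ and every number of degrees of freedom, and we identify the worst pair of neighboring systems. When the attack size is unbounded, no fixed additive noise improves the guarantee. We therefore introduce a square-root mechanism, which achieves $\delta=0$ with no bound on the attack size. With $r$ redundant measurements and sensitivity $\Delta$, it detects attacks of amplitude of order $r^{1/4}+\Delta/\epsilon$ at fixed error probabilities. A converse covering all mechanisms matches this rate, including its dependence on the error probability. For bounded $\epsilon$, pure differential privacy costs asymptotically no detection power exactly when $\epsilon r^{1/4}/\Delta\to\infty$.

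**Index Terms:** bad data detection, differential privacy, Marcum Q-function, minimax testing, smart grids.

## I. Introduction

Power system operators screen their measurements by comparing the least-squares residual with a chi-square threshold. An outside analyst needs only this one number to repeat the test. During an attack, however, the distribution of the residual depends on the system matrix, which the operator wishes to keep confidential.

### A. Motivation: The Cost of Sharing a Residual

Ravi et al. [1] formulated this problem in terms of differential privacy (DP) and proposed adding central chi-square noise to the residual. Their main theorem bounds $\delta$ by a sum of two Marcum Q-functions, maximized over neighboring systems. The maximum is left unevaluated, and the bound grows as more noise is added. It therefore cannot tell an operator how much noise to use. It also leaves open whether another release would detect attacks better under the same budget. We address both questions.

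### B. Literature Review

*1) Private anomaly tests:* Gaboardi et al. [2] constructed private chi-square tests for categorical data. Yamana et al. [3] perturb Kalman filter residuals and covariances for attack detection, and Hung [4] studies minimax private signal detection in regression. These works protect the observed data. The model of [1], which we retain, protects the matrix generating the data and counts measurement noise toward privacy.

*2) Privacy of noncentral chi-square laws:* The closest analysis besides [1] is by Pierquin et al. [5], who meet these laws in synthetic data release. They bound the Fisher information, obtaining Rényi bounds that are sharp for vanishing sensitivity and an upper envelope for general sensitivity. They also show that the Rényi guarantee reduces to the Gaussian one for unbounded parameters. Our formula is exact at every sensitivity. We use the testing view of DP [6], the notion of a dominating pair [7], and comparison of experiments through quantiles, an idea due to Lehmann [8].

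*3) Mechanisms for stochastic queries:* The model of [1] is an instance of Pufferfish privacy [9]. There, Laplace noise can be calibrated to the largest displacement in a coupling of the query distributions [10], [11]. Our privacy proof starts from the monotone coupling. It then controls a conditional mean of the displacement by a logarithmic Sobolev inequality, a tool used for privacy in [12].

### C. Contributions

- **The exact guarantee.** Theorem 1 replaces the bound of [1, Theorem 1] with a necessary and sufficient condition and solves the maximization over neighbors. Theorem 2 gives a closed-form guarantee in the stronger probabilistic sense, and Corollary 1 finds the amount of noise required.
- **A pure DP mechanism.** Theorem 3 achieves $\delta=0$ for any budget $\epsilon>0$ and attacks of unbounded amplitude.
- **Optimality among all mechanisms.** Theorem 4 determines the smallest detectable amplitude up to universal constants. Theorem 5 gives the asymptotically optimal detection probability on both sides of the threshold $\epsilon\asymp\Delta r^{-1/4}$.

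Section II sets up the model. Section III states the privacy results, Section IV treats detection, and Section V concludes. All proofs are in the appendices.

**Notation:** Vectors and matrices are bold, $\mathbf e_i$ is a coordinate vector, and $x_+=\max\{x,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Marcum function is $Q_{s/2}(\theta,t)=\Pr\{\chi_s^2(\theta^2)>t^2\}$ for $t\ge0$, and $I_\nu$ is the modified Bessel function of the first kind.

## II. Preliminaries, Threat Model and Problem Statement

### A. Measurement Model and Residual

A *configuration* $(\mathbf H,\mathbf x,\mathbf a)$ consists of a system matrix $\mathbf H\in\mathbb R^{m\times n}$ of rank $n<m$, a state $\mathbf x$, and an attack vector $\mathbf a$. It generates measurements

$$\mathbf z=\mathbf H\mathbf x+\mathbf a+\boldsymbol\eta,\qquad \boldsymbol\eta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).$$

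Let $\mathbf P=\mathbf I-\mathbf H\mathbf H^\dagger$ and $r=m-n$. The residual statistic is

$$q=\sigma^{-2}\|\mathbf P\mathbf z\|^2\sim\chi_r^2(\theta^2),\qquad \theta=\sigma^{-1}\|\mathbf P\mathbf a\|.$$

We call $\theta$ the *amplitude* of the configuration.

### B. Threat Model

A *mechanism* is any randomized function of $(\mathbf H,\mathbf z)$. The analyst sees its output and tries to distinguish neighboring configurations.

**Definition 1 (Neighbors).** Fix a finite $\Delta>0$ and $B\in[\Delta,\infty]$. Two configurations are neighbors if they share $\mathbf x$ and $\mathbf a$, their matrices differ in at most one row, and their amplitudes satisfy $\theta,\theta'\le B$ and $|\theta-\theta'|\le\Delta$.

The parameters $\Delta$ and $B$ specify the range of the maximum over $(\theta,\theta')$ in [1]. Arbitrary row replacement with $\|\mathbf a\|\le\sigma B$ corresponds to $\Delta=B$. Smaller values of $\Delta$ arise when the row change is small, as the next lemma shows. Its proof is in Appendix A.

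**Lemma 1 (Sensitivity).**

(a) If $\mathbf H'=\mathbf H+\mathbf e_i\mathbf d^T$, then
$$\sigma|\theta-\theta'|\le\max\{|\mathbf d^T\mathbf H^\dagger\mathbf a|,\ |\mathbf d^T\mathbf H'^\dagger\mathbf a|\}.$$

(b) For each $b>0$ there are a two-sparse attack of norm $\sigma b$ and a family of matrices, all equal outside one entry, whose amplitudes cover $[0,b]$.

Here $\mathbf H^\dagger\mathbf a$ is the bias that the attack causes in the state estimate. It can stay bounded while $\theta$ grows, so $B=\infty$ with finite $\Delta$ is a meaningful case.

## III. Differentially Private Release of the Residual

### A. Preliminaries

**Definition 2 (Privacy [1], [13]).** A mechanism is $(\epsilon,\delta)$-DP if its outputs $Y,Y'$ under any two neighbors satisfy

$$\Pr\{Y\in\mathcal S\}\le e^\epsilon\Pr\{Y'\in\mathcal S\}+\delta\quad\text{for all measurable }\mathcal S. \tag{1}$$

It is $(\epsilon,\delta)$-probabilistically DP (PDP) if the log-likelihood ratio of the two output laws lies in $[-\epsilon,\epsilon]$ with probability at least $1-\delta$ under each of them. All probabilities include the measurement noise.

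For the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$, the smallest $\delta$ in (1) is [14]

$$\delta_{\rm G}(\epsilon,\mu)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).$$

It is attained on a half-line and is strictly increasing in $\mu$.

### B. Exact Guarantee for the Chi-Square Mechanism

The mechanism of [1] releases $\tilde q=q+\nu$, where $\nu\sim\chi^2_{r'}(0)$ is independent of $q$. Thus $\tilde q\sim\chi_s^2(\theta^2)$ with $s=r+r'$. Theorem 1 of [1] gives

$$\delta=\max_{\theta,\theta'}\Big[Q_{s/2}\Big(\theta,\frac{\epsilon}{\theta'-\theta}-\frac{\theta'+\theta}2\Big)+Q_{s/2}\Big(\theta,\frac{\epsilon}{\theta'-\theta}+\frac{\theta'+\theta}2\Big)\Big]. \tag{2}$$

To state the exact value, put $\Lambda(x)=\Gamma(s/2)(2/x)^{s/2-1}I_{s/2-1}(x)$, with $\Lambda(0)=1$. For $0\le\theta<\theta'$, the log-likelihood ratio at $\tilde q=t^2$ is

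$$L(t)=\log\frac{\Lambda(\theta't)}{\Lambda(\theta t)}-\frac{\theta'^2-\theta^2}{2}.$$

For $\epsilon\ge0$, let $t_\epsilon$ be the unique positive solution of $L(t)=\epsilon$, and define

$$\delta_s(\epsilon;\theta,\theta')=Q_{s/2}(\theta',t_\epsilon)-e^\epsilon Q_{s/2}(\theta,t_\epsilon). \tag{3}$$

The following theorem is proved in Appendix C.

**Theorem 1 (Exact privacy of the chi-square mechanism).** Let $s\ge1$ be an integer and $\epsilon\ge0$.

(a) For amplitudes $\theta<\theta'$, the smallest $\delta$ for which (1) holds in both orders is $\delta_s(\epsilon;\theta,\theta')$.

(b) If $B<\infty$, the mechanism is $(\epsilon,\delta)$-DP if and only if
$$\delta\ge\delta_s(\epsilon;B-\Delta,B).$$
This threshold is positive and nonincreasing in $s$.

(c) If $B=\infty$, the mechanism is $(\epsilon,\delta)$-DP if and only if $\delta\ge\delta_{\rm G}(\epsilon,\Delta)$. The same holds for $q+\nu$ with independent noise $\nu$ of any fixed law, including $\nu=0$.

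For one pair in one order, (3) follows from the Neyman–Pearson lemma. The work lies in showing that this order always dominates the reverse one, and that $(B-\Delta,B)$ dominates every other pair. Part (c) is the $(\epsilon,\delta)$ counterpart of [5, Proposition 4.3].

The argument in [1] proceeds through PDP. The next result, proved in Appendix D, gives a closed form in that sense too.

**Theorem 2 (Closed-form PDP guarantee).** Let $s\ge2$, $0<\delta<1$ and $T=\Delta+1+\sqrt{2\log(2/\delta)}$. The chi-square mechanism is $(\epsilon,\delta)$-PDP with

$$\epsilon=\Delta T\,\min\Big\{1,\ \frac{2B(\sqrt{B^2+s}+T)}{s-1}\Big\}.$$

**Remark 1.** The median of $\chi_s^2(0)$ exceeds $s-1$ [15]. Hence (2), where it is defined, can be below $1/2$ only if $\epsilon>\Delta\sqrt{s-1}$. The budget in Theorem 2 is bounded uniformly in $s$, and it decays as $s^{-1/2}$ for fixed finite $B$.

### C. Gaussian Approximation

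Knowing the worst pair lets us find how much noise is needed. The proof is in Appendix D.

**Corollary 1 (Required degrees of freedom).** Fix $r,\Delta,\epsilon$ and a target $\delta=\delta_{\rm G}(\epsilon,\mu)$ with $0<\mu<\Delta$. As $B\to\infty$, the smallest $s$ giving $(\epsilon,\delta)$-DP satisfies

$$s\sim2B^2\big(\Delta^2/\mu^2-1\big).$$

Equivalently, $\mu^2/\Delta^2\sim2B^2/(2B^2+s)$, which agrees with the Fisher information factor in [5]. Chi-square noise must therefore be sized for the largest possible attack, and it then hides the small ones.

### D. The Square-Root Mechanism

To avoid this, we add noise on the scale of $\theta$. The quantity $(q-r)_+$ is a classical estimator of $\theta^2$ [16]. For parameters $w,\lambda>0$, we release

$$Y=\sqrt{w^2+(q-r+1)_+}+\zeta, \tag{4}$$

where $\zeta$ is independent Laplace noise with density $\frac\lambda2e^{-\lambda|\zeta|}$. The offset $w$ limits the slope of the square root. The following guarantee is proved in Appendix E.

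**Theorem 3 (The square-root mechanism is $(\epsilon,0)$-DP).** Let $\ell=\max\{1,\sqrt r/w\}$. For every $B\le\infty$, mechanism (4) is $(\epsilon,0)$-DP with

$$\epsilon=\Delta\lambda\Big(1+\frac{\ell+\lambda\ell^2}{w}\Big). \tag{5}$$

## IV. Performance Metrics and Results

A *procedure* is a mechanism followed by a possibly randomized test. It has *level* $\alpha$ if its alarm probability is at most $\alpha$ whenever $\mathbf a=\mathbf 0$. Its detection probability $P_d(\theta)$ is the infimum of the alarm probability over configurations of amplitude $\theta$. The converses below allow the mechanism to use all of $(\mathbf H,\mathbf z)$. Both theorems of this section are proved in Appendix F.

### A. Smallest Detectable Amplitude

**Theorem 4 (Minimax optimality).** Let $0<\alpha\le1/10$ and $\epsilon>0$. Put $J=\log(1/\alpha)$ and

$$\rho=(rJ)^{1/4}+\sqrt J+\frac{\Delta J}{\epsilon}.$$

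(a) Mechanism (4) with $w=\rho$ and $\lambda=J/(3\rho)$ is $(\epsilon,0)$-DP. The test $Y>7\rho$ has level $\alpha$ and satisfies $P_d(\theta)\ge1-\alpha$ for all $\theta\ge13\rho$.

(b) Suppose $\epsilon\le J/2$ and $\delta\le\epsilon\alpha$. If any $(\epsilon,\delta)$-DP procedure of level $\alpha$ has $P_d(\theta)\ge1-\alpha$ at some $\theta\le B$, then $\theta\ge\rho/13$.

**Remark 2.** The proof of (b) also shows that the chi-square mechanism needs $\theta\ge(sJ)^{1/4}$. In the setting of Corollary 1 this grows like $\sqrt B$, whereas $\rho$ does not depend on $B$. The improvement over that mechanism is therefore unbounded, even when it is calibrated exactly.

### B. Optimal Probability of Detection

Let $\tau_\alpha$ be the upper $\alpha$-quantile of $\chi_r^2(0)$, and let $F$ be the standard Laplace distribution function. Define

$$\Pi_0(\theta)=Q_{r/2}(\theta,\sqrt{\tau_\alpha}),\qquad \Pi_1(\theta)=F\big(F^{-1}(\alpha)+\epsilon\theta/\Delta\big),\qquad \gamma=\frac{\epsilon r^{1/4}}{\Delta}.$$

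The curve $\Pi_0$ is the detection probability of the non-private chi-square test.

**Theorem 5 (The cost of privacy).** Fix $0<\alpha\le1/10$ and $B=\infty$, and consider any sequence of parameters $(r,\epsilon,\Delta)$. In (4), take $w=r^{1/4}\max\{1,\gamma^{-1/2}\}$ and let $\lambda>0$ solve (5).

(a) Every $(\epsilon,0)$-DP procedure of level $\alpha$ satisfies $P_d\le\min\{\Pi_0,\Pi_1+\epsilon\}$.

(b) If $\gamma\to0$, a level-$\alpha$ test based on (4) has $\sup_\theta|P_d(\theta)-\Pi_1(\theta)|\to0$.

(c) If $\gamma\to\infty$, a level-$\alpha$ test based on (4) has $\sup_\theta|P_d(\theta)-\Pi_0(\theta)|\to0$.

(d) If $\gamma$ and $\epsilon$ stay bounded, then $\sup_\theta(\Pi_0(\theta)-P_d(\theta))$ stays bounded away from zero for all $(\epsilon,0)$-DP procedures of level $\alpha$.

Thus (4) is asymptotically optimal at all amplitudes simultaneously when $\gamma\to\infty$, and also when $\gamma\to0$ and $\epsilon\to0$.

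### C. A Numerical Example

Take $r=10^4$ and $\Delta=1$. The bound (2) needs $\epsilon>99$ to certify even $\delta<1/2$. Theorem 1(c) certifies the same mechanism at $\epsilon=4.5$ with $\delta=\Phi(-4)-e^{4.5}\Phi(-5)<10^{-5}$.

Mechanism (4) with $w=10$ and $\lambda=0.1$ is $(0.3,0)$-DP. Its noise scale $1/\lambda=r^{1/4}$ is of the order of the smallest amplitude detectable without privacy.

## V. Conclusion

We found the exact privacy curve of the chi-square mechanism and showed that its noise must grow with the largest admissible attack. Adding Laplace noise to the square root of the centered residual removes this dependence, gives pure DP, and attains the minimax detection rate.

The results concern the linear model with $m>n$ and a known bound $\Delta$. They do not cover the regularized residual of [1], which is a weighted sum of chi-square variables. When $\gamma$ tends to a positive constant, we determine the detectable amplitude up to constants, and the exact optimal detection curve remains open.

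## Appendix A: Sensitivity Analysis

For Lemma 1(a), the least-squares property gives

$$\sigma\theta'\le\|\mathbf a-\mathbf H'\mathbf H^\dagger\mathbf a\|\le\sigma\theta+|\mathbf d^T\mathbf H^\dagger\mathbf a|.$$

Exchanging the two matrices gives the other inequality.

For (b), take $\mathbf a=\sigma b(\mathbf e_1+\mathbf e_2)/\sqrt2$. Let $\mathbf H$ have columns $\mathbf e_1+h\mathbf e_2,\mathbf e_3,\dots,\mathbf e_{n+1}$. The amplitude is $b(1-h)/\sqrt{2(1+h^2)}$, which runs from $0$ to $b$ as $h$ goes from $1$ to $-1$. ∎

## Appendix B: Gaussian and Bessel Inequalities

Let $\mathbf X$ be Gaussian with identity covariance. We use two standard facts [17, Chapters 3 and 5].

**(G1)** If $f$ is $\ell$-Lipschitz, then $\operatorname{Var}f(\mathbf X)\le\ell^2$ and $\log\mathbb Ee^{c(f-\mathbb Ef)}\le c^2\ell^2/2$ for all real $c$. A one-sided deviation of at least $u\ge0$ from the mean has probability at most $e^{-u^2/(2\ell^2)}$.

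**(G2)** If a probability law has density $e^U$ with respect to the law of $\mathbf X$, and $U$ is $c$-Lipschitz, then its relative entropy with respect to that law is at most $c^2/2$. This follows from the Gaussian logarithmic Sobolev inequality.

The function $\Lambda$ is the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^s$. Put

$$A=A_s=\Lambda'/\Lambda=I_{s/2}/I_{s/2-1}.$$

Then $A$ and $A'$ are the mean and variance of that coordinate under exponential tilting. Hence $A'>0$, and $A$ increases from $0$ to $1$. The Bessel recurrences give

$$A'=1-A^2-\frac{s-1}{x}A,\qquad A_s=\frac{x}{s+xA_{s+2}}. \tag{6}$$

The second identity shows that $A\le x/s$ and that $A/x$ decreases, so $xA'\le A$. Now let $\theta,t>0$ and $M=tA(\theta t)$. Multiplying the first identity at $x=\theta t$ by $t^2$ gives

$$M^2+s_*M/\theta=t^2,\qquad s_*=s-1+\frac{xA'(x)}{A(x)}\in[s-1,s]. \tag{7}$$

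**Lemma 2.** Let $y=xA$ and $K=Ay'$. For every integer $s\ge1$, the function $\min\{K,1\}$ is nondecreasing on $(0,\infty)$.

Convexity of such Bessel ratios goes back to [18], and qualitative analysis of the Riccati equation is an established method [19]. We prove everything needed here directly.

*Proof.* From (6),

$$xy'=x^2-y^2-(s-2)y,\qquad xy''=2x-(2y+s-1)y'. \tag{8}$$

Also $y'(0)=0$, and $y'>0$ for $x>0$.

*Case $s=1$.* Here $y''=2(1-K)$. Thus $K'=A'y'+2A(1-K)>0$ whenever $K\le1$, which proves the claim.

*Case $s\ge3$.* Differentiating (8) once more gives

$$(x^s\Lambda^2y'')'=2x^{s-1}\Lambda^2(1-y'^2). \tag{9}$$

Suppose $y'$ first reaches $1$ at $x_0$. Integrating (9) gives $y''(x_0)>0$. At $x_0$, the two identities in (8) then read

$$x_0^2-x_0=y^2+(s-2)y,\qquad x_0-\tfrac12>y+\tfrac{s-2}2>0.$$

Squaring the inequality and subtracting the equality gives $1>(s-2)^2$, a contradiction. Hence $y'<1$ everywhere, and (9) gives $y''>0$. So $K$ is a product of positive increasing functions.

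*Case $s=2$.* Write $a=A^2$. Then $K=xA(1-a)$, and (6) gives

$$K'=2A^3-x(1-a)(3a-1).$$

This is positive when $a\le1/3$. For $a>1/3$, it has the sign of

$$E(x)=\frac{2A^3}{(1-a)(3a-1)}-x.$$

At a zero of $E$, (6) gives $A'=(1-a)^2/(2a)$, and therefore

$$E'=\frac{3a^2+4a-3}{(3a-1)^2}-1=\frac{2(3a-2)(1-a)}{(3a-1)^2}. \tag{10}$$

Let $x_*$ be the point where $a=2/3$. Iterating the second identity in (6) and using $A_8\le x/8$, we get

$$A_2(\sqrt{10})\ge\frac{\sqrt{10}}{2+10/\big(4+10/(6+10/8)\big)}=\frac{78\sqrt{10}}{301}>\sqrt{2/3}.$$

Hence $x_*<\sqrt{10}$ and $E(x_*)=\sqrt{32/3}-x_*>0$. A nearest zero of $E$ to the right of $x_*$ would have $E'\le0$, and a nearest zero to the left would have $E'\ge0$. Both contradict (10). Thus $K'>0$ everywhere. ∎

## Appendix C: Proof of the Exact Chi-Square Guarantee

### 1) A differential equation for the ROC curve

The variable $R=\sqrt{\tilde q}$ has the law of $\|\theta\mathbf e_1+\mathbf Z\|$, with $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_s)$. Its density is

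$$p_\theta(t)=C_s\,t^{s-1}e^{-(t^2+\theta^2)/2}\Lambda(\theta t)$$

for a constant $C_s$. Differentiating and using (6),

$$\partial_\theta p_\theta(t)=\big(tA(\theta t)-\theta\big)p_\theta(t)=-\partial_t\big[p_\theta(t)A(\theta t)\big]. \tag{11}$$

Integration gives $\partial_\theta Q_{s/2}(\theta,t)=p_\theta(t)A(\theta t)$.

For $u\in(0,1)$, let $t=t(\theta,u)$ solve $Q_{s/2}(\theta,t)=u$, and set $g(\theta,u)=p_\theta(t)A(\theta t)$. This function is smooth on $[0,\infty)\times(0,1)$. We have $\partial_ut=-1/p_\theta(t)$ and $\partial_\theta t=A(\theta t)$. For $\theta>0$, (11) therefore yields

$$g_u=tA(\theta t)-\theta,\qquad g\,g_{uu}=-K(\theta t), \tag{12}$$

$$\partial_\theta\log g=(tA-\theta)+\frac{tA'}{A}+(\theta-tA)=\frac{tA'(\theta t)}{A(\theta t)}>0. \tag{13}$$

Fix $\theta<\theta'$. The derivative $L'(t)=\theta'A(\theta't)-\theta A(\theta t)$ is positive for $t>0$ and tends to $\theta'-\theta$. Since $L(0)<0$, the root $t_\epsilon$ exists and is unique, and the most powerful tests are threshold tests. Their receiver operating characteristic (ROC) is

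$$\beta_{\theta,\theta'}(u)=Q_{s/2}\big(\theta',t(\theta,u)\big).$$

It is the value at $\vartheta=\theta'$ of the solution of

$$\frac{dU}{d\vartheta}=g(\vartheta,U),\qquad U(\theta)=u. \tag{14}$$

With $\beta=\beta_{\theta,\theta'}$, the smallest values of $\delta$ in the two orders of (1) are

$$\delta^+=\sup_u\,[\beta(u)-e^\epsilon u],\qquad \delta^-=\sup_u\,[1-u-e^\epsilon(1-\beta(u))].$$

The first is attained on $\{L>\epsilon\}$, so $\delta^+=\delta_s(\epsilon;\theta,\theta')>0$.

### 2) Monotonicity on the Gaussian scale

Let $G(u)=\varphi(\Phi^{-1}(u))$, so that $G'=-\Phi^{-1}$ and $GG''=-1$.

**Lemma 3.** For each $\theta>0$, the function $v(u)=g(\theta,u)/G(u)$ is nonincreasing.

*Proof.* Differentiating the Gaussian density gives $g=\mathbb E[Z_1\mathbf 1\{R>t\}]$. Among events of probability $u$, this expectation is maximized only by a half-space, where it equals $G(u)$. The exterior of a ball is not a half-space, so $0<v<1$.

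Put $W=g_uG-gG'=G^2v'$. By (12),

$$W'=\frac{v^2-K(\theta t)}{v}.$$

Moreover, $|W|\le G(u)\,(t+\theta+|\Phi^{-1}(u)|)$, and (G1) gives $t=O(1+\sqrt{\log(1/u)})$. Hence $W$ tends to zero at both ends of $(0,1)$.

Suppose $W>0$ somewhere, and take a maximal open interval on which this holds. Then $W$ tends to zero at both endpoints of the interval, and $v$ is strictly increasing on it. Since $t$ decreases in $u$, Lemma 2 shows that $v^2-\min\{K(\theta t),1\}$ is strictly increasing there. As $v<1$, this expression has the same sign as $W'$.

So $W'$ cannot be positive at one point and negative at a later one. A positive function vanishing at both endpoints must have two such points. This contradiction gives $W\le0$. ∎

### 3) Proof of Theorem 1(a)

In the coordinate $\xi=\Phi^{-1}(U)$, equation (14) has velocity $g/G$. Solutions keep their order, and by Lemma 3 the gap between two of them cannot increase. Therefore

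$$D(u)=\Phi^{-1}(\beta(u))-\Phi^{-1}(u)$$

is nonincreasing in $u$.

Fix $u$ and put $u^*=1-\beta(u)$. If $u^*\ge u$, then

$$1-u-e^\epsilon u^*=\beta(u)-u-(e^\epsilon-1)u^*\le\beta(u)-e^\epsilon u\le\delta^+.$$

If $u^*<u$, then

$$\Phi^{-1}(\beta(u^*))\ge\Phi^{-1}(u^*)+D(u)=-\Phi^{-1}(u).$$

Thus $\beta(u^*)\ge1-u$, and $1-u-e^\epsilon u^*\le\beta(u^*)-e^\epsilon u^*\le\delta^+$. Together the two cases give $\delta^-\le\delta^+$.

### 4) Proof of Theorem 1(b)

Let $\theta<\theta'$ be amplitudes of neighbors, and put $c=B-\theta'$. By (13), $g(\vartheta+c,u)\ge g(\vartheta,u)$. The comparison theorem for scalar differential equations gives $\beta_{\theta,\theta'}\le\beta_{\theta+c,B}$.

Since $\theta+c\ge B-\Delta$ and $g\ge0$, we also have

$$\beta_{B-\Delta,B}(u)=\beta_{\theta+c,B}\big(\beta_{B-\Delta,\theta+c}(u)\big)\ge\beta_{\theta+c,B}(u).$$

Hence $(B-\Delta,B)$ has the largest ROC curve, and so the largest $\delta^+$. Lemma 1(b) realizes this pair by actual neighbors, and part (a) gives the stated condition. Increasing $s$ adds independent noise to the output, which cannot increase $\delta$.

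### 5) Proof of Theorem 1(c)

The release has the law of $X^2+\chi^2_{r-1}(0)+\nu$, where $X\sim\mathcal N(\theta,1)$ and the summands are independent. It is a post-processing of $X$, so $\delta_{\rm G}(\epsilon,\Delta)$ suffices.

Conversely, take neighbors of amplitudes $b$ and $b+\Delta$, and let $b\to\infty$. The statistic $(q+\nu-b^2)/(2b)$ converges in law to $\mathcal N(0,1)$ and $\mathcal N(\Delta,1)$, respectively. Applying (1) to half-lines gives $\delta\ge\delta_{\rm G}(\epsilon,\Delta)$. ∎

## Appendix D: Closed-Form Bound and Normal Approximation

*Proof of Theorem 2.* By (11),

$$L(t)=\int_\theta^{\theta'}\big(tA(\vartheta t)-\vartheta\big)\,d\vartheta.$$

Fix $t>0$ and $\vartheta\in(\theta,\theta')$. Take $s_*$ from (7), and set

$$c=\frac{s_*}{2\vartheta},\qquad t_0=\sqrt{\vartheta^2+s_*},\qquad h(\tau)=\sqrt{\tau^2+c^2}-c.$$

Then $h(t)=tA(\vartheta t)$, $h(t_0)=\vartheta$, and $0\le h'(\tau)\le\min\{1,\tau/c\}$. Hence

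$$|tA(\vartheta t)-\vartheta|\le|t-t_0|\min\Big\{1,\frac{2B\max\{t,t_0\}}{s-1}\Big\}. \tag{15}$$

Let the true amplitude be $\theta_0\in\{\theta,\theta'\}$. Since $\mathbb ER^2=\theta_0^2+s$ and $\operatorname{Var}R\le1$, we have $(\mathbb ER)^2\in[\theta_0^2+s-1,\theta_0^2+s]$. Thus $|\mathbb ER-t_0|\le\Delta+1$ for every $t$ and $\vartheta$.

By (G1), $|R-\mathbb ER|\le\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. On this event, $|R-t_0|\le T$ and $\max\{R,t_0\}\le\sqrt{B^2+s}+T$ for all $\vartheta$. Integrating (15) proves the theorem. ∎

*Proof of Corollary 1.* Suppose $B\to\infty$ and $s/B^2\to c>0$. Write $\tilde q=\theta^2+2\theta Z_1+Z_1^2+\chi^2_{s-1}(0)$. Then $(\tilde q-s-B^2)/B$ converges in law to $\mathcal N(0,4+2c)$ for $\theta=B$, and to $\mathcal N(-2\Delta,4+2c)$ for $\theta=B-\Delta$.

The distribution functions converge uniformly, and $\delta^+$ is a supremum over half-lines. Therefore

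$$\delta_s(\epsilon;B-\Delta,B)\to\delta_{\rm G}\big(\epsilon,\Delta/\sqrt{1+c/2}\big).$$

The limit is strictly decreasing in $c$ and equals the target at $c=2(\Delta^2/\mu^2-1)$. Monotonicity in $s$ completes the proof. ∎

## Appendix E: Square-Root Mechanism DP Proof

From now on $s=r$ and $R=\sqrt q$. We realize $R$ as $\|\mathbf X\|$ with $\mathbf X\sim\mathcal N(\theta\mathbf e_1,\mathbf I_r)$. Put $\psi(t)=\sqrt{w^2+(t^2-r+1)_+}$ and $\Psi=\psi(R)$.

**Lemma 4.** The variable $\Psi$ is an $\ell$-Lipschitz function of $\mathbf X$, and

$$\mathbb E(\theta-\Psi)_+\le\ell,\qquad \mathbb E\Psi^2\le w^2+1+\theta^2+\theta+\sqrt r.$$

*Proof.* For $t^2<r-1$ we have $\psi'=0$. For $t^2>r-1$,

$$\psi'(t)^2=\frac{(r-1)+(t^2-r+1)}{w^2+(t^2-r+1)}\le\ell^2.$$

The variable $N=q-r-\theta^2$ has mean zero and variance $2r+4\theta^2$. So $\mathbb EN_+=\mathbb E(-N)_+\le\theta+\sqrt r$.

Since $\Psi^2\ge q-r$ and $\Psi\ge w$, we have $(\theta-\Psi)_+\le(-N)_+/(\theta+w)$. The mean of the right side is at most $(\theta+\sqrt r)/(\theta+w)\le\ell$. Finally, $\Psi^2\le w^2+1+\theta^2+N_+$, which gives the last bound. ∎

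*Proof of Theorem 3.* Fix an output $y$ and let $h(t)=\frac\lambda2e^{-\lambda|y-\psi(t)|}$. The output density is $f_\theta(y)=\mathbb Eh(R)$. The function $h$ is bounded and Lipschitz, with $|h'|\le\lambda\psi'h$ almost everywhere.

For $\theta>0$, (11) and integration by parts give $\partial_\theta f_\theta(y)=\mathbb E[h'(R)A(\theta R)]$. The boundary terms vanish because $p_\theta(t)A(\theta t)\to0$ at both ends. Consequently

$$|\partial_\theta\log f_\theta(y)|\le\lambda\,\tilde{\mathbb E}\big[\psi'(R)A(\theta R)\big], \tag{16}$$

where $\tilde{\mathbb E}$ refers to the law of $\mathbf X$ reweighted by $h(R)/f_\theta(y)$.

Let $M=tA(\theta t)$. If $M>\theta$, then (7) gives $M^2\le t^2-r+1\le\psi(t)^2$. Thus $M\le\max\{\theta,\psi(t)\}$ in all cases. Since $\psi'\le t/\psi$,

$$\psi'(t)A(\theta t)\le\frac{M}{\psi(t)}\le1+\frac{(\theta-\psi(t))_+}{w}. \tag{17}$$

The logarithm of the reweighting factor is $\lambda\ell$-Lipschitz in $\mathbf X$. By (G2), the reweighted law has relative entropy at most $\lambda^2\ell^2/2$. The variable $V=(\theta-\Psi)_+$ is $\ell$-Lipschitz in $\mathbf X$. The variational inequality for relative entropy and (G1) then give

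$$\lambda(\tilde{\mathbb E}V-\mathbb EV)\le\frac{\lambda^2\ell^2}2+\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le\lambda^2\ell^2.$$

By Lemma 4, $\tilde{\mathbb E}V\le\ell+\lambda\ell^2$. Combining this with (16) and (17),

$$|\partial_\theta\log f_\theta(y)|\le\lambda\Big(1+\frac{\ell+\lambda\ell^2}{w}\Big)$$

for all $\theta>0$ and all $y$. Integrating over an interval of length at most $\Delta$ proves (5). ∎

## Appendix F: Performance Proofs

### 1) Two constraints on every procedure

The first constraint is the classical mixture argument [20]. Fix $\mathbf H$ and $\mathbf x$, and draw $\mathbf a$ uniformly from the sphere of radius $\sigma\theta$ in the range of $\mathbf P$. The likelihood ratio of this mixture against $\mathbf a=\mathbf 0$ is $e^{-\theta^2/2}\Lambda(\theta\sqrt q)$, which increases in $q$. Its second moment under $\mathbf a=\mathbf 0$ is $\mathbb Ee^{\langle\mathbf a,\mathbf a'\rangle/\sigma^2}=\Lambda(\theta^2)$, where $\mathbf a'$ is an independent copy of $\mathbf a$.

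The Neyman–Pearson lemma, the Cauchy–Schwarz inequality and the bound $A\le\min\{1,x/r\}$ give

$$P_d(\theta)\le\Pi_0(\theta),\qquad P_d(\theta)^2\le\alpha\Lambda(\theta^2)\le\alpha\exp\Big(\min\Big\{\theta^2,\frac{\theta^4}{2r}\Big\}\Big). \tag{18}$$

For tests based on $\tilde q$, the second bound holds with $s$ in place of $r$.

The second constraint is a chain argument of the kind used in [21]. Let $0<\theta\le B$ and $k=\lceil\theta/\Delta\rceil$. Lemma 1(b) supplies successive neighbors of amplitudes $j\theta/k$ for $0\le j\le k$. Let $\pi_j$ be their alarm probabilities.

At $j=0$, the attack lies in the range of $\mathbf H$. The input $(\mathbf H,\mathbf z)$ then has the same law as in an attack-free configuration with a shifted state. Hence

$$\pi_0\le\alpha,\qquad \pi_{j+1}\le e^\epsilon\pi_j+\delta,\qquad 1-\pi_j\le e^\epsilon(1-\pi_{j+1})+\delta,\qquad P_d(\theta)\le\pi_k. \tag{19}$$

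### 2) Proof of Theorem 4

(a) Since $J\le\rho^2$ and $rJ\le\rho^4$, we have $\ell^2J\le\rho^2$, and in particular $\ell\le\rho$. The budget (5) is therefore at most

$$\Delta\lambda\big(1+1+\tfrac13\big)\le\Delta J/\rho\le\epsilon.$$

By (G1), a one-sided deviation of $\Psi$ from its mean by at least $2\rho$ has probability at most $e^{-2J}\le\alpha/2$. A one-sided deviation of $\zeta$ by at least $3\rho$ has probability $\alpha/2$.

If $\theta=0$, Lemma 4 gives $\mathbb E\Psi\le\sqrt2\rho$, so $\Pr\{Y>7\rho\}\le\alpha$. If $\theta\ge13\rho$, it gives $\mathbb E\Psi\ge\theta-\ell\ge12\rho$, so $\Pr\{Y\le7\rho\}\le\alpha$.

(b) For $\alpha\le1/10$ we have $(1-\alpha)^2/\alpha\ge e^{J/2}$. So (18) gives $\theta^2\ge J/2$ and $\theta^4\ge rJ$. Iterating (19),

$$1-\alpha\le e^{k\epsilon}(\alpha+\delta/\epsilon)\le2\alpha e^{k\epsilon}.$$

Thus $k\epsilon\ge J+\log0.45\ge0.6J$. Since $\epsilon\le J/2$, we get $\theta>(k-1)\Delta\ge\Delta J/(10\epsilon)$. Adding the three bounds gives $\rho\le(1+\sqrt2+10)\theta\le13\theta$. ∎

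### 3) Proof of Theorem 5

(a) The bound by $\Pi_0$ is (18). By (19), $\pi_k$ is at most the $k$th iterate, started at $\alpha$, of the increasing map

$$\pi\mapsto\min\{e^\epsilon\pi,\ 1-e^{-\epsilon}(1-\pi)\}.$$

The iterates increase. A step that stays on one side of $1/2$ raises $F^{-1}(\pi)$ by at most $\epsilon$. At most one step crosses $1/2$, and both of its endpoints have $|F^{-1}(\pi)|\le\epsilon$. Hence

$$\pi_k\le F\big(F^{-1}(\alpha)+(k+1)\epsilon\big)\le\Pi_1(\theta)+\epsilon,$$

where we used $k+1\le\theta/\Delta+2$ and $F'\le1/2$.

In (b) and (c), it suffices to find tests with false alarm probability $\alpha+o(1)$. Suppressing each alarm with probability $o(1)$ then restores level $\alpha$.

(b) For $\gamma\le1$ we have $1\le\ell\le r^{1/4}\le w$ and $\lambda\le\epsilon/\Delta$. Thus

$$\frac{\ell+\lambda\ell^2}{w}\le\sqrt\gamma\,(1+\gamma),\qquad \lambda w\le\sqrt\gamma.$$

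In particular, (5) gives $\lambda\Delta/\epsilon\to1$. By Lemma 4, $\mathbb E\Psi\le\theta+3w$, so

$$\mathbb E|\Psi-\theta|=\mathbb E\Psi-\theta+2\,\mathbb E(\theta-\Psi)_+\le5w.$$

The test $Y>-F^{-1}(\alpha)/\lambda$ has alarm probability $\mathbb EF(F^{-1}(\alpha)+\lambda\Psi)$. This differs from $F(F^{-1}(\alpha)+\lambda\theta)$ by at most $\frac52\sqrt\gamma$. Replacing $\lambda$ by $\epsilon/\Delta$ changes the latter by $o(1)$ uniformly in $\theta$, because $xF'(F^{-1}(\alpha)+x)$ is bounded for $x\ge0$.

(c) For $\gamma\ge1$ we have $w=\ell=r^{1/4}$, and (5) gives $\lambda w=\sqrt{1+\gamma}-1\to\infty$.

Put $c_r=(\tau_\alpha-r+1)/\sqrt r$. Each $c_r$ is positive by the median bound in Remark 1, and $c_r\to\sqrt2\,\Phi^{-1}(1-\alpha)$ as $r\to\infty$. So the $c_r$ lie in a compact subset of $(0,\infty)$. The non-private test is $\Psi>w\sqrt{1+c_r}$, and we use the test $Y>w\sqrt{1+c_r}$.

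Let $\omega=(\lambda w)^{-1/2}\to0$. Then $\Pr\{|\zeta|>\omega w\}=e^{-1/\omega}\to0$. Outside this event, and for small $\omega$, the two tests can disagree only if $|q-\tau_\alpha|\le C_\alpha\omega\sqrt r$, where $C_\alpha$ depends only on $\alpha$.

It remains to bound the probability of this interval uniformly in $\theta$ and $r$. Write $q=(\theta+Z_1)^2+\chi^2_{r-1}(0)$.

- If $r\ge3$, the density of the second summand is $O(r^{-1/2})$, so the probability is $O(\omega)$.
- If $r\le2$, an interval of length $d$ has a preimage of length at most $2\sqrt d$ under squaring, so the probability is $O(\sqrt\omega)$.

In both cases it tends to zero.

(d) Take $\theta=Cr^{1/4}$ for a constant $C$. By (19),

$$1-P_d(\theta)\ge(1-\alpha)e^{-k\epsilon}\ge(1-\alpha)e^{-C\gamma-\epsilon}.$$

Now apply Lemma 4 and (G1) with $w=\ell=r^{1/4}$. For $C\ge1+\sup_r\sqrt{1+c_r}$, they give

$$1-\Pi_0(\theta)\le\exp\Big(-\tfrac12\big(C-1-\sqrt{1+c_r}\big)^2\Big).$$

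The quantities $\gamma$, $\epsilon$ and $c_r$ are bounded. For a large enough fixed $C$, the first bound therefore exceeds the second by a positive constant. ∎
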